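# Hubs and nonbacktracking centrality in sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonbacktracking centrality was introduced to stop hubs from dominating eigenvector centrality. Here we ask which nodes it ranks first instead, and answer the question for the Erdős–Rényi random graph with $n\to\infty$ nodes and constant mean degree $c>1$. We prove a local formula for the centrality that, with high probability, holds simultaneously at all nodes not close to a short cycle. It follows that the largest centrality exceeds the mean by a factor of order $\log n/c^{\log^* n}$, and that the degree of the winning node is a vanishing fraction of the maximum degree. The nodes of maximum degree are outranked by $n^{1-o(1)}$ others, and the top $n^\sigma$ nodes by degree and top $n^\tau$ by centrality are disjoint when $\sigma+\tau<1$. We also find the degree at which a planted hub takes first place, and the degree of the winner when $c$ grows in proportion to $\log\log n$.

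## I. Introduction

A centrality measure assigns a score to each node of a network, most often in order to find the nodes with the highest scores. Degree is the simplest such score. Eigenvector centrality [1] refines it by crediting each node with the scores of its neighbors. Martin, Zhang, and Newman [2] showed that this refinement can go badly wrong: a hub and its neighbors pass centrality back and forth until they hold most of it. They proposed to forbid the return trip, using the nonbacktracking matrix [3]. Each edge carries a nonnegative number in each direction, and these satisfy

$$z\,v_{j\to l}=\sum_{i(\ne l)}A_{ij}\,v_{i\to j},\qquad x_j=\sum_iA_{ij}\,v_{i\to j}.\tag{1}$$

Here $\mathbf A$ is the adjacency matrix, $z$ is the leading eigenvalue, and $x_j$ is the *nonbacktracking centrality* of node $j$.

Subsequent work has concentrated on whether this measure localizes. In this paper we ask what has become of the top of the ranking. One might expect hubs still to come first, only by a smaller margin, since in a random graph degree and nonbacktracking centrality are strongly correlated.

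We show that in a large random graph of constant mean degree $c>1$ this is false. The most central node has degree of order

$$\frac{\log n}{(\log\log n)(\log\log\log n)(\log\log\log\log n)\cdots},$$

which is much less than the maximum degree $\log n/\log\log n$. It wins because its neighbors have on average about $\log\log n$ further neighbors, these have about $\log\log\log n$, and so on. The true hubs are far down the list. Indeed, to leading order in the exponent, the upper ends of the two rankings overlap as if they were independent.

The main step is an estimate of individual elements of the leading eigenvector that is valid even at the most atypical nodes. We prove it in Section II and use it in Sections III and IV.

## II. Locality of nonbacktracking centrality

Several local approximations to the centrality have been proposed and tested numerically [4,5]. The one in Ref. [4] takes $x_i$ proportional to the number of second neighbors of $i$. On the rigorous side, Bordenave, Lelarge, and Massoulié [6] approximated the leading eigenvector of a sparse random graph by counts of walks, and their work has been extended to inhomogeneous graphs [7]. These results control the Euclidean norm of the error, which leaves any single element uncertain by far more than its size. Elementwise estimates are known for adjacency eigenvectors at mean degree of order $\log n$ or more [8], and for stationary distributions of random directed graphs [9]. We borrow from Ref. [8] the idea of deleting part of the network to gain independence, and from Ref. [6] the use of neighborhoods with at most one cycle.

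We use the model of Ref. [2], with a slightly different count of nodes. There are $n$ *ordinary* nodes, each pair joined independently with probability $c/n$. A further node $h$, the hub, is joined to each of them independently with probability $d/n$, where $0\le d\le\log^2n$. When $d=0$ we discard the hub. Throughout, either $c>1$ is constant or $c/\log\log n\to\gamma\in(0,\infty)$.

We take any nonnegative leading eigenvector, normalized so that $\sum_ix_i=n$. Let $N_s(i)$ be the number of nodes at distance exactly $s$ from $i$. The *ball* of radius $s$ is the subgraph induced on the nodes at distance at most $s$. Our goal in this section is the following.

**Result 1.** *There is a constant $C$ such that with high probability, for all nodes $i$ and all integers $1\le s\le\frac1{20}\log_cn$,*

$$\Bigl|x_i-\frac{N_s(i)}{c^s}\Bigr|\le\frac{(\log n)^C}{c^{s/2}}\tag{2}$$

*if the ball of radius $s$ about $i$ is a tree, and in any case*

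$$x_i\le C\,\frac{N_s(i)}{c^s}+\frac{(\log n)^C}{c^{s/2}}.\tag{3}$$

We write $\Lambda$ for any quantity bounded by a fixed power of $\log n$. Bounds involving $\Lambda$ or $n^{o(1)}$ hold with high probability, simultaneously for all the nodes and lengths concerned.

The only spectral input we need is that $z\ge c^{1-o(1)}$ with high probability. For constant $c>1$, Theorem 3 of Ref. [6] states that $z=c+o(1)$ with high probability when there is no hub, and adding edges cannot decrease $z$. For growing $c$ the network contains a subgraph of minimum degree at least $c/3$, so $z\ge c/3-1$.

### A. Counting walks

From now on "walk" means nonbacktracking walk. Put $\ell=\lfloor\frac15\log_cn\rfloor$ and $m=\lceil\log_cn\rceil$.

Explore the network from $i$ by breadth-first search. As long as at most $n^{1/4}$ nodes have been found, $N_{t+1}$ is conditionally a sum of independent indicators with mean $cN_t+O(\log^2n)$. Bernstein's inequality gives $|N_{t+1}-cN_t|\le\sqrt{N_t}\,\log^3n$, except with probability $n^{-3}$. Thus $\sqrt{N_t/c^t}$ increases by at most $c^{-t/2}\log^3n$ at step $t$. By induction and a union bound,

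$$N_t(i)\le\Lambda c^t,\qquad|N_{t+1}(i)-cN_t(i)|\le\Lambda c^{t/2}\qquad(t\le\ell).\tag{4}$$

Given the search tree of a ball, its remaining pairs of nodes are joined independently, each with probability at most $\Lambda/n$. We call the resulting edges *surplus* edges. A ball of radius $t$ obeying (4) has one or more with probability at most $\Lambda c^{2t}/n$, and two or more with at most the square of that probability. Hence with high probability every ball of radius $\ell$ has at most one cycle.

In a connected graph with at most one cycle, there are at most two walks of any given length from one given node to another. This is because a walk that uses the cycle is determined by its length and its direction around the cycle, while a walk that does not use the cycle is unique and shorter than all the others.

Let $W_t(u,w)$ count the walks of length $t$ from $u$ to $w$. Then $W_t(u,w)\le2$ for $t\le\ell$. We claim that

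$$\sum_wW_t(u,w)\le\Lambda c^t,\qquad W_t(u,w)\le n^{o(1)}\qquad(t\le m).\tag{5}$$

The first bound follows from (4) by cutting each walk into at most six pieces of length at most $\ell$.

For the second, fix $\epsilon\in(0,1)$ and put $k=\lceil3/\epsilon\rceil$ and $t_0=\lfloor(1-\epsilon)\log_cn\rfloor$. For given $u$, $w$, and $t\le t_0$, go through the walks in turn, keeping each one that contains an edge not in those already kept. Every new node meets at least two new edges, and some new edge meets an old node. Each kept walk after the first therefore adds more edges than nodes. If we reach $k$ walks, their union is a connected graph with $e\le kt_0$ edges and $e-\chi$ nodes, where $\chi\ge k-2$, and it has at most two nodes of degree one.

Such a graph has maximum degree at most $2\chi+4$. Any spanning tree of it has at most $2\chi+4$ leaves, so the graph can be built by attaching that many paths and then $\chi+1$ edges. There are thus at most $(e+1)^{6\chi+10}$ such graphs up to isomorphism. The expected number of copies of each in the network is at most $2c^en^{-\chi}(\log n)^{4\chi+8}$, the last factor allowing for edges at the hub. Summing over $e$ and $\chi$ gives at most

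$$n^{(1-\epsilon)k}\sum_{\chi\ge k-2}(\Lambda/n)^\chi\le n^{2-\epsilon k+o(1)}\to0.$$

So with high probability we never reach $k$ walks, and all the walks counted by $W_t(u,w)$ lie in a subgraph of $O(\log n)$ nodes. Cutting them into six pieces again gives $W_t(u,w)=O(\log^6n)$ for $t\le t_0$. For $t_0<t\le m$, splitting off the last $t_0$ steps gives $W_t(u,w)\le\Lambda c^{m-t_0}\le\Lambda n^\epsilon$. Since $\epsilon$ is arbitrary, this proves (5).

### B. Centrality arriving at a ball

Give the walk $u_0,\dots,u_t$ the *weight* $z^{1-t}v_{u_t\to u_{t-1}}$. Equation (1) says that the weight of a walk is the total weight of its one-step extensions. If we extend the walks from $u$ according to any stopping rule of bounded duration, their total weight is therefore $x_u$.

Stop first after $m$ steps. The elements of $\mathbf v$ sum to $n$, so (5) gives $x_u\le n^{o(1)}z^{1-m}n\le n^{o(1)}$. Since $v_{w\to u}\le x_u$, it follows that

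$$\text{every walk of length }t\le m\text{ has weight at most }n^{o(1)}c^{-t}.\tag{6}$$

Now fix a node $i$, and let $r$ be either $\lfloor\frac1{16}\log_cn\rfloor$ or the next integer. Let $I$ be the set of nodes at distance less than $r$ from $i$, let $U$ be its complement, and let $R\subseteq U$ be the set at distance exactly $r$. For $u\in U$ define

$$T_u=\sum_{w\in U}A_{uw}v_{w\to u},\qquad T=\sum_{u\in R}T_u.$$

We will show that

$$T=N_r(i)+O\bigl(n^{o(1)}c^{r/2}\bigr).\tag{7}$$

Let $y_u$ be the total weight of the $m$-step walks from $u$ that stay in $U$, and let $\bar y$ be its average over the ordinary nodes of $U$. The proof of (7) consists of three comparisons.

*First we compare $\sum_Ry_u$ with $N_r\bar y$.* For an ordered pair of nodes $f=(j\to l)$, let $g_f(u)$ count the $m$-step walks from $u$ that stay in $U$ and end by stepping from $l$ to $j$. Then

$$y_u=z^{1-m}\sum_fg_f(u)\,v_f.$$

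Condition on the search from $i$ up to distance $r-1$ and on the subgraph induced on $U$. This fixes every $g_f$, but it reveals no pair between $U$ and the nodes at distance $r-1$. The ordinary nodes of $U$ therefore belong to $R$ independently, with a common probability $p$ satisfying $np\le cN_{r-1}+d$.

Let $\bar g_f$ be the average of $g_f$ over these nodes. With sums restricted to ordinary nodes, Bernstein's inequality gives

$$\Bigl|\sum_{u\in R}\bigl(g_f(u)-\bar g_f\bigr)\Bigr|=\Bigl|\sum_{u\in U}(\mathbf 1_{u\in R}-p)\bigl(g_f(u)-\bar g_f\bigr)\Bigr|\le\sqrt{1+np}\,\log^2n\,\max_ug_f(u),$$

except with probability $n^{-4}$. With high probability this holds for all $i$ and $f$ at once, and by (4) and (5) the right side is at most $n^{o(1)}c^{r/2}$.

Because the bound holds for every $f$, we may multiply by $z^{1-m}v_f$ and sum over $f$, regardless of how $\mathbf v$ depends on $R$. The hub, if it lies in $R$, contributes at most $n^{o(1)}$. Hence

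$$\sum_{u\in R}y_u=N_r\bar y+O\bigl(n^{o(1)}c^{r/2}\bigr).$$

*Second we compare $\bar y$ with 1.* The difference $x_u-y_u$ is the weight of the walks from $u$ that enter $I$ within $m$ steps, stopped on entry. Reversing them and using (5), we see that there are at most $|I|\Lambda c^t$ of length $t$, counting all starting points together. By (6), $\sum_{u\in U}(x_u-y_u)\le n^{o(1)}c^r$. The nodes of $I$ and the hub hold total centrality at most $n^{o(1)}c^r$. Thus $\bar y=1+O(n^{-1+o(1)}c^r)$, and so $N_r\bar y=N_r+o(1)$.

*Third we compare $T$ with $\sum_Ry_u$.* The difference is the weight of the walks that start in $R$, take their first step inside $U$, and enter $I$ at some time $t\le m$, again stopped on entry.

If $t\le\ell-r$, join both ends of such a walk to $i$ along the search tree. This introduces no backtracking, and it produces distinct walks of length $t+2r-1$ from $i$ to $i$ inside the ball of radius $\ell$. There are therefore at most two for each $t$. If $t>\ell-r$, there are at most $|R||I|n^{o(1)}$ by (5). Using (6), the total weight is at most $n^{o(1)}(1+c^{3r-\ell})=n^{o(1)}$. This completes the proof of (7).

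### C. Centrality at the center

Stop the walks from $i$ as soon as they traverse an edge with both ends in $U$. Until then they remain in the ball of radius $r$, so the number still running at time $t$ is at most twice the size of that ball. Since $z>1$, their weight tends to zero as $t\to\infty$.

A walk that reaches $u\in R$ at time $t$ and stops on its next step contributes $z^{-t}T_u$ in total. For each $u$ there is at least one such walk with $t=r$, and there are at most two for each $t\ge r$. Hence

$$z^{-r}T\le x_i\le\frac{2}{1-1/z}\,z^{-r}T,\tag{8}$$

with equality on the left if the ball of radius $r$ is a tree.

We can now locate $z$ accurately. Take $r=\lfloor\frac1{16}\log_cn\rfloor$. By Markov's inequality, at most $n^{1/8+o(1)}$ nodes have a cycle in their ball of radius $r+1$, and each has centrality at most $n^{o(1)}$. Some other node must therefore have $x_i\ge\frac12$. Applying (7) and (8) to this node at radii $r$ and $r+1$, and using (4), we get

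$$z^{r+1}x_i=c\,z^rx_i+O\bigl(n^{o(1)}c^{r/2}\bigr).$$

Thus $z=c+O(n^{-1/32+o(1)})$. For every node and every $s\le\frac1{20}\log_cn$, Eqs. (4) and (7) then give

$$z^{-r}T=\frac{N_r}{c^r}+O\bigl(n^{-1/32+o(1)}\bigr)=\frac{N_s}{c^s}+O\bigl(\Lambda c^{-s/2}\bigr).\tag{9}$$

Together with (8) this proves (3). In particular, all elements of $\mathbf x$ and $\mathbf v$ are at most $\Lambda$.

Finally, suppose the ball of radius $s$ is a tree. Any difference between $x_i$ and $z^{-r}T$ comes from walks that cross the single surplus edge of the ball of radius $r$ before they stop. End these walks at the first crossing. They have length $t>s$, there are at most four of each length, and each weighs at most $\Lambda z^{1-t}$. Their total weight is at most $\Lambda c^{-s}$, so (9) proves (2).

## III. The most central node

Result 1 turns the search for the most central node into a search for the fastest-growing neighborhood. Write $L_1=\log n$ and $L_{t+1}=\log L_t$, and let $\log^*n$ be the first $t$ with $L_t\le1$. We use $\sim$ when a ratio tends to one and $\asymp$ when it is bounded above and below by positive constants.

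In the absence of the hub, the maximum degree is asymptotic to $k^*=L_1/L_2$ [10]. For constant $c$ and fixed $s$, Frieze and Raut [11], sharpening work of Garapaty *et al.* [12], showed that the largest ball of radius $s$ has about $L_1/L_{s+1}$ nodes. For the centrality we need $s$ to grow with $n$.

For $a>0$ define

$$a_0=a,\qquad a_{t+1}=\log(1+a_t/c),\qquad\psi(a)=\lim_{t\to\infty}c^ta_t.\tag{10}$$

**Result 2.** *Let $c>1$ be constant and $d=0$. With high probability*

$$\max_ix_i\sim x^*:=\frac{\log n}{\psi(\log n)}\asymp\frac{\log n}{c^{\log^*n}}.\tag{11}$$

*Moreover, every node attaining the maximum satisfies, for each fixed $t\ge1$,*

$$N_1\asymp\frac{L_1}{L_2L_3L_4\cdots},\qquad\frac{N_{t+1}}{N_t}\sim L_{t+1},\tag{12}$$

*where the product runs over the iterated logarithms that exceed 1. If instead $c/L_2\to\gamma\in(0,\infty)$, still with $d=0$, then with high probability every most central node satisfies*

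$$\frac{N_1}{k^*}=\frac1{(1+\gamma)\log(1+1/\gamma)}+o(1).\tag{13}$$

The fraction in (13) tends to 0 as $\gamma\to0$ and to 1 as $\gamma\to\infty$. It is therefore at mean degrees of order $\log\log n$ that the most central node becomes a hub.

### A. Branching processes

Put $\rho=\lfloor L_2^2\rfloor$ and $K=\exp(L_2^4)$. At radius $\rho$ the error in (2) tends to zero, and by (4) every ball has at most $K=n^{o(1)}$ nodes. In counting nodes below we discard those whose balls are larger. Write $Y_i=N_\rho(i)/c^\rho$.

Let $P$ be the law of the first $\rho$ generations of a branching process with Poisson offspring of mean $c$. Call the generation sizes $Z_t$ and put $Y=Z_\rho/c^\rho$. We study this process by the standard device of exponential tilting, in which (10) inverts the classical recursion for its generating function [13].

Let $Q$ be the law under which individuals in generation $t$ have mean offspring $c+a_t=ce^{a_{t+1}}$. The likelihood ratio telescopes:

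$$\frac{dQ}{dP}=\prod_{t<\rho}e^{a_{t+1}Z_{t+1}-a_tZ_t}=e^{\theta Y-a},\qquad\theta=c^\rho a_\rho.\tag{14}$$

The mean and variance of $Y$ under $Q$ are

$$M=\prod_{t<\rho}\Bigl(1+\frac{a_t}c\Bigr)=\Bigl(1+\frac ac\Bigr)e^{a_2+\dots+a_\rho},\qquad\operatorname{Var}_QY=M^2\sum_{t=1}^\rho\frac1{E_QZ_t}=O(M^2/a).\tag{15}$$

From $ue^{-u}\le\log(1+u)\le u$ we see that $c^ta_t$ is decreasing and that

$$c^ta_t\,e^{-a_t/(c-1)}\le\psi(a)\le c^ta_t.\tag{16}$$

Using (14) at depth $t$ with $a=1$, we obtain the crude bound

$$P(Z_t\ge yc^t)\le e^{1-\psi(1)y},\qquad\psi(1)\ge e^{-1/(c-1)}.\tag{17}$$

In particular, the process has more than $K$ individuals with probability less than $n^{-10}$.

For constant $c$, the function $\psi$ is nondecreasing and concave and satisfies $\psi(a)=c^t\psi(a_t)$. It therefore tends to infinity. Concavity also implies that $\psi(a)\sim\psi(a')$ whenever $a_3\sim a_3'$. Now $a_3\sim L_4$ and $a_\rho\to0$ throughout the range $e^{\sqrt{L_2}}\le a\le L_1$, so for constant $c$

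$$\theta\sim\psi(a)\sim\psi(L_1)\quad\text{uniformly in this range.}\tag{18}$$

Next we transfer probabilities to the network with $d=0$. Let $\mathcal A$ be a set of ordered rooted trees with $P(\mathcal A)=q$. Let $X$ count the nodes whose depth-$\rho$ search tree belongs to $\mathcal A$. Then

$$EX\le2nq,\qquad\text{and }X\sim nq\text{ with high probability if }nq\ge K^3.\tag{19}$$

To see this, note that the offspring numbers in the search are binomial with between $n-K$ and $n$ trials. Each tree of at most $K$ nodes thus has $1+O(K^4/n)$ times its probability under $P$, which gives the mean of $X$.

For the second moment, pairs of nodes with disjoint balls contribute at most $(1+o(1))(nq)^2$, since the second search can be run in the unexplored network left after deleting the first ball. Pairs with intersecting balls are within distance $2\rho$. Given the first tree, the expected number of such partners is at most $K\sum_{t\le\rho}c^t\le K^2$. These pairs contribute at most $2nqK^2$, and Chebyshev's inequality gives (19).

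The expected number of nodes counted by $X$ whose balls contain a cycle is at most $2nq\cdot cK^2/n\le K^3q$. By (17), with high probability every node whose ball contains a cycle has $Y_i\le L_2^5$, and there are at most $K^4$ such nodes. Result 1 now gives

$$x_i=Y_i+o(1),\quad\text{except at at most }K^4\text{ nodes, where }x_i,Y_i=O(L_2^5).\tag{20}$$

### B. The winning neighborhood

For $\sqrt{L_1}\le a\le L_1$, Eqs. (15) and (16) give $a/c\le M\le aL_2^{O(1)}$ and $c\psi(a_1)\le\theta\le ca_1$. Also $\psi(a_1)\to\infty$ in both regimes of $c$. Hence $\theta M/a$ tends to infinity but is at most $L_2^{O(1)}$. By continuity we can choose $a$ in this range such that

$$\theta M-a=L_1-L_1^{3/4}.\tag{21}$$

For this choice $\theta M\sim L_1$ and $a=L_1/L_2^{O(1)}$.

Put $\delta=L_1^{2/3}$. Then $\operatorname{Var}_QY=o(\delta^2)$ and $\theta\delta=o(L_1^{3/4})$. For large $n$, Eqs. (14) and (21) give

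$$P(Y\ge M-\delta)\ge\tfrac12e^{a-\theta M-\theta\delta}\ge n^{-1}\exp\bigl(\tfrac12L_1^{3/4}\bigr),$$

$$P\bigl(Y\ge M+L_1^{3/4}\bigr)\le n^{-1}\exp\bigl((1-\theta)L_1^{3/4}\bigr)=o(1/n).$$

By (19) and (20), $\max_ix_i\sim M$ with high probability, and every most central node has $Y_i\ge M-2\delta$.

For any event $\mathcal A$, Eq. (14) also gives

$$P(Y\ge M-2\delta,\ \mathcal A)\le n^{-1}\exp\bigl(2L_1^{3/4}\bigr)\,Q(\mathcal A).\tag{22}$$

Fix $\epsilon\in(0,1)$ and $t_1$. Let $\mathcal A$ be the event that $Z_{t+1}$ differs from $(c+a_t)Z_t$ by more than a fraction $\epsilon$ for some $t\le t_1$. Under $Q$, if no earlier deviation has occurred, $Z_{t+1}$ is Poisson with mean at least $(1-\epsilon)^{t_1}a$. Hence $Q(\mathcal A)\le e^{-\eta a}$ for some constant $\eta>0$ and large $n$. Since $a\gg L_1^{3/4}$, the right side of (22) is $o(1/n)$. Every most central node therefore satisfies

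$$N_{t+1}/N_t\sim c+a_t\qquad\text{for each fixed }t\ge0.\tag{23}$$

In particular, its degree is asymptotic to $a$.

Suppose $c$ is constant. Then (18) gives $M\sim x^*$, and $a_t\sim L_{t+1}$ for fixed $t\ge1$. It remains to find the orders of $\psi(L_1)$ and $a$.

Put $b=\log(3c)$. If $L\ge1$ and $|a_t-L|\le L/2$, then (10) implies $|a_{t+1}-\log L|\le b$. Let $J$ be the last index with $L_{J+1}\ge2b$, so that $J=\log^*n+O(1)$. Starting from $a_1\sim L_2$, induction gives $|a_t-L_{t+1}|\le b$ for $2\le t\le J$. Thus $b\le a_J\le e^{2b}+b$, and

$$\psi(L_1)\sim\psi(a)=c^J\psi(a_J)\asymp c^J,$$

which completes the proof of (11).

The sums $\sum_{t\le J}1/L_{t+1}$ and $\sum_{t>J}a_t$ are both bounded by geometric series. Equation (15) therefore gives

$$M\asymp a\,c^{-J}L_2L_3\cdots L_{J+1}.$$

The powers of $c$ cancel in the relation $\theta M\sim L_1$, leaving (12).

Suppose instead that $c\sim\gamma L_2$. Then $a_1\sim L_2$, $a_2\to\log(1+1/\gamma)$, and $a_3+a_4+\dots\to0$. Equations (15) and (16) give $M\sim(a/c)(1+1/\gamma)$ and $\theta\sim c^2a_2$. Hence

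$$L_1\sim\theta M\sim aL_2(1+\gamma)\log(1+1/\gamma),$$

which is (13).

### C. Comparison with numerical results

Result 1 also determines the inverse participation ratio $S=\sum_ix_i^4/(\sum_ix_i^2)^2$ used in Ref. [2]. Let $c$ be constant. By (19), the empirical distribution of the $Y_i$ converges to that of $Y_\infty=\lim Z_t/c^t$, and by (17) its moments converge too. By (20) the same is true of the $x_i$. Adding a hub with $d\le\log^2n$ changes at most $K$ of the balls and leaves all centralities at most $\Lambda$, so it does not affect these limits.

The variable $cY_\infty$ is the sum of a Poisson number, with mean $c$, of independent copies of $Y_\infty$. The $k$th cumulant of $Y_\infty$ is therefore $c^{1-k}EY_\infty^k$. Solving for the first four moments, we find that, in probability,

$$nS\to\frac{c\,(c^3+5c^2+6c+6)}{(c+1)(c^3-1)}.\tag{24}$$

For $c=10$ the limit is $1.425$. The simulations of Ref. [2], with $n=10^6$, gave $S=1.4\times10^{-6}$ for both $d=70$ and $d=120$.

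## IV. The rank of a hub

In this section $c>1$ is constant. In the branching process, the correlation coefficient of the degree $Z_1$ and the limiting centrality $Y_\infty$ is $\sqrt{1-1/c}$, or about $0.95$ for $c=10$. At the top of the rankings, however, this correlation has no effect on the exponents.

### A. Naturally occurring hubs

**Result 3.** *Let $c>1$ be constant and $d=0$, and fix $\sigma,\tau\in(0,1)$. List the $\lfloor n^\sigma\rfloor$ nodes of highest degree and the $\lfloor n^\tau\rfloor$ nodes of highest nonbacktracking centrality, breaking ties arbitrarily. With high probability the lists are disjoint if $\sigma+\tau<1$, and they share $n^{\sigma+\tau-1+o(1)}$ nodes if $\sigma+\tau>1$.*

Two lists drawn independently at random would have the same threshold and the same exponent. To prove the result, we show that for fixed $\alpha,\beta\ge0$

$$P(Z_1\ge\alpha k^*,\ Y\ge\beta x^*)=n^{-\alpha-\beta+o(1)}.\tag{25}$$

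For the upper bound take $a=e^{\sqrt{L_2}}$. By (14), the probability is at most

$$e^{a-\theta\beta x^*}\,Q(Z_1\ge\alpha k^*).$$

The first factor is $n^{-\beta+o(1)}$ by (18). Under $Q$ the variable $Z_1$ is Poisson with mean $c+a=L_1^{o(1)}$, so the second factor is $n^{-\alpha+o(1)}$.

For the lower bound, note that $P(Y\ge\beta x^*\mid Z_1=k)$ increases with $k$. The two events are therefore positively correlated, and it suffices to bound each separately. The Poisson tail gives $P(Z_1\ge\alpha k^*)=n^{-\alpha+o(1)}$.

If $\beta>0$, fix $\epsilon>0$ and choose $a\in[\sqrt{L_1},L_1]$ with $M=(1+\epsilon)\beta x^*$. By (15), $Y$ lies between $\beta x^*$ and $(1+2\epsilon)\beta x^*$ with $Q$-probability tending to one. Equations (14) and (18) then give $P(Y\ge\beta x^*)\ge n^{-(1+2\epsilon)\beta+o(1)}$. Letting $\epsilon\to0$ proves (25).

By (19) and (20), with high probability

$$\#\{i:N_1(i)\ge\alpha k^*,\ x_i\ge\beta x^*\}=\begin{cases}n^{1-\alpha-\beta+o(1)}&\text{if }\alpha+\beta<1,\\0&\text{if }\alpha+\beta>1,\end{cases}\tag{26}$$

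and the same holds with $Y_i$ in place of $x_i$.

Taking $\beta=0$ shows that, for small $\epsilon$, the degree list contains all nodes of degree at least $(1-\sigma+\epsilon)k^*$ and none of degree below $(1-\sigma-\epsilon)k^*$. Taking $\alpha=0$ similarly brackets the centrality list between the thresholds $(1-\tau\pm\epsilon)x^*$. Applying (26) to these thresholds and letting $\epsilon\to0$ proves Result 3.

In particular, every node of degree $(1-o(1))k^*$ is outranked by $n^{1-o(1)}$ others. Hiesmayr and McKenzie [14] proved that, for constant $c$, the unit leading eigenvector of $\mathbf A$ has with high probability an element $1/\sqrt2+o(1)$ at such a node. The node on which eigenvector centrality localizes thus has nonbacktracking rank $n^{1-o(1)}$.

### B. A planted hub

Finally we restore the hub and ask how large it must be to win.

**Result 4.** *Let $c>1$ be constant, and let $d\to\infty$ with $d/(cx^*)\to\beta\in[0,\infty)$. With high probability $x_h\sim d/c$. If $\beta>1$, the hub is with high probability the unique most central node. If $\beta<1$, it is with high probability outranked by $n^{1-\beta+o(1)}$ nodes.*

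The comparison used for (19) shows that the hub's search tree to depth $\rho$ is within $o(1)$ in total variation of a branching process whose root has mean offspring $d$. In that process $Z_t/c^{t-1}$, for $t\ge1$, is a martingale with mean $d$ and variance $O(d)$. Kolmogorov's inequality gives $N_t(h)\sim dc^{t-1}$ uniformly for $1\le t\le\rho$. By Section II A, the ball of radius $2\rho$ about $h$ is a tree with high probability, so (2) gives $x_h\sim d/c$.

Let $Y_i$ keep its meaning in the network without the hub. A node farther than $\rho$ from $h$ has the same ball in both networks. Result 1 and the cycle bound preceding (20) therefore give $x_i=Y_i+o(x^*)$ for all such nodes.

At most $K$ nodes are within distance $\rho$ of $h$. Given the network without the hub, each node has probability at most $Kd/n$ of being one of them. By (17) and (19), with high probability they all have $Y_i\le L_2^5$. If $i$ is at distance $t$ from $h$, with $1\le t\le\rho$, its ball is a tree, and the hub adds at most $N_{\rho-t}(h)$ nodes at distance $\rho$ from it. Thus

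$$x_i\le L_2^5+(1+o(1))\,d/c^2.$$

When $\beta>1$ these nodes lie below the hub, and when $\beta<1$ they are too few to affect the count. In both cases the result follows from (26), applied to the $Y_i$ with $\alpha=0$.

The contrast with eigenvector centrality is greatest when $k^*\ll d\ll x^*$, a range that is nonempty by (11). Without the hub, the largest adjacency eigenvalue is $\lambda_0\sim\sqrt{k^*}$ with high probability [15]. With the hub it is $\lambda\ge(1-o(1))\sqrt d$. The unit leading eigenvector $\mathbf u$ satisfies

$$\lambda=\mathbf u^T\mathbf A\mathbf u\le2\lambda u_h^2+\lambda_0,$$

so $u_h^2\ge\frac12-o(1)$. In this range the hub has a far higher degree than any other node and holds half the squared eigenvector centrality, yet nonbacktracking centrality places $n^{1-o(1)}$ nodes ahead of it.

## V. Conclusions

We have shown that in a large random graph of constant mean degree $c>1$, the nonbacktracking centrality of every node away from short cycles is determined by the growth of its neighborhood. This confirms in a sharp form the absence of localization found in Ref. [2], since the largest score is only of order $\log n/c^{\log^*n}$ times the mean. It also shows that the measure changes which kind of node comes first. A neighborhood that branches unusually fast over many successive steps beats any naturally occurring hub.

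These statements are asymptotic, and iterated logarithms grow very slowly. A network with $n=10^6$ and $c=10$ has $c/\log\log n\approx3.8$, for which the fraction in (13) is about $0.9$. This suggests that at practical sizes the effect should be sought at small mean degree, although we have not tested this numerically.

Our proofs cover only the random graph with at most one planted hub. For random walks and PageRank on directed configuration models, the extreme scores are known to be closely tied to the extreme in-degrees [9]. It would be interesting to determine how heavy the tail of a degree distribution must be before the same is true of nonbacktracking centrality.
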